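# Heavy tails and the sufficiency of differentially private degree partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree partition is a sufficient statistic for an unlabeled graph from the beta model. We ask whether a private version of it can remain sufficient when the graph is sparse, so that a typical degree is no larger than the noise. We give an $\epsilon$ edge differentially private release and a rule for drawing synthetic graphs from it. Suppose that the vertex weights lie in $[n^{-2},1]$, that the expected degree distribution has no gaps, and that for some $k\ge(\log n)^{1+\delta}$ at least $k^{10}$ vertices are expected to have degree at least $k$. Then, for fixed $\epsilon,\delta>0$, the real and synthetic graphs are asymptotically indistinguishable up to isomorphism, even to an observer who holds the release. One release therefore calibrates every isomorphism invariant goodness of fit test.

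For independent random weights, truncated at the structural cutoff, we obtain a dichotomy. Consider weight distributions with no gaps, a bounded moment of order above one, and a tail at least as heavy as $\exp(-x^a)$, up to constants in the exponent. Indistinguishable private synthetic graphs exist uniformly over this class if and only if $a<1$. The positive side includes power laws with finite mean. The negative side holds for every algorithm and every fixed $\epsilon$. The release uses only counts, power sums and Laplace noise, but we do not show that the synthetic graph can be sampled in polynomial time.

## 1 Introduction

An agency that holds a network of sensitive relationships would like to publish a private substitute on which any analysis behaves as it would on the original. Karwa and Slavković [12] proposed a route to this goal. One releases the degree partition, which is sufficient for the beta model, and samples a graph with the released degrees. Their experiments on power law graphs and a small social network showed that a release can be close to the truth in $L_1$ or $L_2$ distance and still spoil inference. They ended by asking how p-values behave when both the degrees and the test statistic are noisy.

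These difficulties have a common source. The degree partition is useful because it is sufficient, and noise may destroy sufficiency. The danger is greatest in sparse networks. There most degrees are bounded, the noise is of the same order, and the model still has one unknown parameter per vertex.

In this paper we show that in sparse graphs the survival of sufficiency depends on the tail of the degree distribution.

* **Heavy tails.** We construct a release $Y$ and a synthetic graph $\tilde G$ drawn from $Y$. For weights in $[n^{-2},1]$ whose expected degree distribution has no gaps, the pairs $(G,Y)$ and $(\tilde G,Y)$, with graphs taken up to isomorphism, are within total variation distance
$$C\epsilon^{-2}(\log H)^6\Big(\sqrt{(\log n)/H}+H^{-1/4}\Big)$$
for $\epsilon\le1$. Here $H\ge 3$ is the largest $k$ such that $k^{10}$ vertices are expected to have degree at least $k$ (Theorem 1). The algorithm is not told $H$.
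* **Light tails.** Arbitrarily close to the sparse Erdős–Rényi model, and to the model with exponential weights, there are two models that no private algorithm can both reproduce with vanishing error. This holds for every fixed $\epsilon$ (Theorem 3).
* **The boundary.** For independent weights from a class of distributions with no gaps and a bounded moment of order above one, the dividing line is the exponential tail (Theorem 2).

When the bound tends to zero, the spectrum, the subgraph counts and the course of an epidemic from a random seed all have asymptotically the same joint law on $\tilde G$ as on $G$. The bound also controls the level of private Monte Carlo tests (Corollary 1).

## 2 Previous Work

Hay et al. [11] released the degree partition by adding Laplace noise and applying isotonic regression, and [12] added a step that makes the output graphical. In [13], Karwa and Slavković proved that an estimator based on noisy degrees is consistent, and asymptotically normal in any fixed number of coordinates. Chang et al. [5] studied estimation and simultaneous inference from a graph with randomly flipped edges. Mandal and Nandy [14] obtained minimax estimation rates for bounded parameters, up to logarithms. These results concern estimates of the parameters when degrees grow with $n$. For sparse graphs, Tan, Hefny and Vora [18] privately estimate the power law exponent. We know of no published result showing that a private release preserves the whole statistical experiment for graphs of bounded average degree.

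The release of sorted counts with optimal $L_1$ error is studied in [3, 15, 17]. We take from Suresh [17] the idea of treating small values through cumulative counts and large values separately.

Several other ideas are borrowed. Calibrating tests by conditioning on a randomized, approximately sufficient statistic is due to Barber and Janson [1]. Summarizing unlabeled counts by moments on short intervals is the local moment matching of Han, Jiao and Weissman [9]. The likelihood of unlabeled data is a permanent, as in the permutation mixtures of Han and Niles-Weed [10], and we control it with a theorem of Barvinok [2]. For small degrees we use the estimator of Robbins [16]. The contraction argument in Lemma 3 follows Chatterjee, Diaconis and Sly [6].

## 3 Preliminaries

Graphs are simple and have $n\ge3$ vertices. We write $[G]$ for the isomorphism class of $G$, $d_i$ for the degree of vertex $i$, and $L=\log n$. The degree partition is the sorted degree sequence.

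### 3.1 Differential privacy

**Definition 1** (Edge differential privacy). A randomized algorithm $A$ is $\epsilon$ edge differentially private if $P(A(G)\in S)\le e^\epsilon P(A(G')\in S)$ for every event $S$ and all graphs $G,G'$ that differ in one edge.

We use the following standard facts [7]. If one edge changes a vector by at most $b$ in $L_1$ norm, then adding independent Laplace noise of scale $\tau$ to its coordinates is $b/\tau$ private. Privacy parameters add under adaptive composition, and post-processing preserves privacy. For graphs that differ in $t$ edges, the factor $e^\epsilon$ becomes $e^{t\epsilon}$.

### 3.2 The beta model and sufficiency

Given weights $w_i=e^{\beta_i}$, the beta model includes each edge $ij$ independently with probability $w_iw_j/(1+w_iw_j)$. The probability of a graph is proportional to $\prod_i w_i^{d_i}$. We assume throughout that $w\in[n^{-2},1]^n$, and we put
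$$W=\sum_iw_i,\qquad \mu_i=Ed_i,\qquad n_k=\sum_iP(d_i=k),\qquad T(k)=\sum_iP(d_i\ge k).$$

**Definition 2** (Sufficiency loss). Let $Y$ be a release computed from $G$. Let $\tilde G$ be drawn from a distribution $R(\cdot\mid Y)$ that does not depend on the weights. The sufficiency loss is
$$\Delta=\mathrm{TV}\big(([G],Y),\ ([\tilde G],Y)\big).$$

Thus $\Delta=0$ for all weights means that $Y$ is sufficient for $[G]$ in Fisher's sense. In every case $\mathrm{TV}([G],[\tilde G])\le\Delta$.

**Definition 3** (Reach and gaps). The *reach* of $w$ is $H=\max\{k\ge0:T(k)\ge k^{10}\}$. The weights are *gap free* if $n_k\ge T(k)/H^2$ for every integer $k\ge0$ with $T(k)\ge k^{10}/2$.

The second condition says that, up to about the reach, no degree is extremely rare compared with the degrees above it. It is meant for sparse graphs, since the case $k=0$ requires some isolated vertices. It does not restrict how the largest degrees are arranged.

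## 4 Releasing the degree partition

The algorithm puts the vertices of small noisy degree in one pool and releases the cumulative degree counts of the pool. It splits the other vertices into narrow groups and releases a few power sums of the degrees in each group. Every noise term below is an independent Laplace variable of scale $\tau=8/\epsilon$.

**Algorithm 1.** *Input:* a degree partition and $\epsilon$.

1. Put the degrees in uniformly random order $d_1,\dots,d_n$.
2. *First stage.* Release $\hat T_k=\#\{i:d_i\ge k\}+\text{noise}$ for $1\le k\le n$. Release $y_i=d_i+\text{noise}$ for each $i$, and $\hat D=\sum_id_i+\text{noise}$.
3. Let $K$ be the largest $k\ge3$ with $\hat T_k\ge k^{10}$, or $3$ if there is none. Put
$$\Lambda=\log K,\quad s=\sqrt{L/K},\quad\lambda=\lceil32\tau\Lambda\rceil,\quad J=\lceil8\Lambda\rceil,\quad\rho(y)=\min\{\sqrt y,\ y-K+1/s\}.$$
4. Put $c_1=K$, $\ell_t=\rho(c_t)/\Lambda^3$ and $c_{t+1}=c_t+\ell_t/8$. The pool is $g_0=\{i:y_i\le K\}$. The groups are $g_t=\{i:c_t<y_i\le c_{t+1}\}$ for $t\ge1$.
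5. *Second stage.* For $0\le k<K+\lambda$, release $z_k=M_k(d)+\text{noise}$, where $M_k(d)=\#\{i\in g_0:d_i>k\}$.
6. For each nonempty group $g_t$ and $1\le r\le J$, release $z_{t,r}=\frac{\ell_t}2S_{t,r}(d)+\text{noise}$. Here $S_{t,r}(d)=\sum_{i\in g_t}u_i^r$, and $u_i$ is $(d_i-c_t)/\ell_t$ clipped to $[-\frac14,\frac14]$.

Let $Y$ be the whole output, and let $q(Y\mid d)$ be its density given the vector $d$ from step 1.

**Proposition 1.** Algorithm 1 is $\epsilon$ edge differentially private.

*Proof.* Step 1 is equivalent to relabeling the graph at random, so we may fix the relabeling. One edge changes two degrees by one, so the first stage has sensitivity $6$. Given the first stage, changing one degree by one changes the pool counts by at most $1$, or the statistics of one group by at most $\frac12\sum_r r4^{1-r}\le1$. The second stage therefore has sensitivity $2$, and $8/\tau=\epsilon$. ∎

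### 4.1 Drawing a synthetic graph

Call a weight vector *compatible* with $Y$ if its expected degrees satisfy
$$|y_i-\mu_i|\le4\sqrt{L\mu_i}+7\tau L\ \text{ for all }i,\qquad \Big|\hat D-\sum_i\mu_i\Big|\le4\Big(L\sum_i\mu_i\Big)^{1/2}+7\tau L .$$

**Algorithm 2.** *Input:* $Y$.

1. Using the first stage only, choose a compatible $\hat w\in[n^{-2},1]^n$ by a fixed measurable rule. Take all weights equal to $1$ if none is compatible. Put $\hat W=\sum_k\hat w_k$ and $\hat m(x)=\sum_k x\hat w_k/(1+x\hat w_k)$.
2. Let $b_t=\log x$, where $x\in[n^{-2},1]$ minimizes $|\log\hat m(x)-\log c_t|$.
3. Put $z_{-1}=|g_0|$, $\hat N_k=z_{k-1}-z_k$ and $k^\circ=K-\lambda-1$. Define
$$a_k=\log\frac{(k+1)\hat N_{k+1}}{\hat N_k\hat W}\quad(0\le k\le k^\circ),\qquad a_k=a_{k^\circ}\quad(k>k^\circ).$$
If these are not all defined, set every $a_k=0$.
4. Let $\mathcal N$ be the set of integer vectors $d$ such that $0\le d_i\le K+\lambda$ on the pool, $|d_i-y_i|\le\lambda$ off the pool, and every second stage statistic of $d$ is within $\lambda$ of its released value.
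5. Draw $\tilde G$ from the distribution that gives a graph with degree sequence $d$ probability
$$R(G\mid Y)\ \propto\ 1\{d\in\mathcal N\}\,q(Y\mid d)\exp\Big(\sum_ka_kM_k(d)+\sum_{t\ge1}b_t\sum_{i\in g_t}d_i\Big).$$
Return the empty graph if no graph has its degree sequence in $\mathcal N$.

The degree partition of $\tilde G$ is graphical and private. Given its degree sequence, $\tilde G$ is uniform. The output therefore has the form proposed in [12].

## 5 Sufficiency for the beta model

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, and let $w\in[n^{-2},1]^n$ be gap free with reach $H\ge3$. Then Algorithms 1 and 2 satisfy
$$\Delta\le\frac{C(\log H)^6}{\epsilon^2}\left(\sqrt{\frac{\log n}{H}}+\frac1{H^{1/4}}\right).$$

For fixed $\epsilon$ the loss tends to zero once $H\ge\log n\,(\log\log n)^{13}$. It is polynomially small when $H$ is a power of $n$. The proof is in Appendix A.

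### 5.1 Conditional tests

Let $f$ be a real statistic, possibly randomized, whose law on a graph depends only on its isomorphism class. A noisy triangle count is an example. Draw $\tilde G_1,\dots,\tilde G_B$ independently from $R(\cdot\mid Y)$, evaluate $f$ with fresh randomness each time, and put
$$p=\frac{1+\#\{b:f(\tilde G_b)\ge f(G)\}}{B+1}.$$

**Corollary 1.** Under the assumptions of Theorem 1, $P(p\le\alpha)\le\alpha+\Delta$ for all $f$, $B$ and $\alpha$. If $f$ is $\epsilon'$ private, then $p$ is $(\epsilon+\epsilon')$ private.

*Proof.* Replace $G$ by one more draw from $R(\cdot\mid Y)$. This changes the joint law of the $B+1$ values by at most $\Delta$ and makes them exchangeable. The p-value depends on the data only through $Y$ and $f(G)$. ∎

For these models, this settles the validity part of the question about p-values in [12].

## 6 Heavy and light tails

Let $U_1,\dots,U_n$ be independent with law $F$ on $[0,\infty)$, and let $w_i$ be $U_i/\sqrt n$ truncated to $[n^{-2},1]$. Apart from the truncation, this is the generalized random graph of [4]. The upper truncation is the usual structural cutoff, at expected degrees of order $\sqrt n$. The unknown parameter is now $F$, and $\Delta$ is computed with the weights averaged out.

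Write $\bar F(x)=P(U>x)$. For $a>0$ and $A\ge40$, let $\mathcal F(a,A)$ be the class of laws with
$$e^{-A(1+x^a)}\le\bar F(x)\le Ax^{-1-1/A}\quad(x>0),\qquad \bar F(x+1)\le\Big(1-\frac1{Ax}\Big)\bar F(x)\quad(x\ge A).$$
The upper bound keeps the average degree bounded, and the last condition excludes gaps. Each Pareto law with finite mean, each lognormal law, and each Weibull law with shape below one belongs to such a class with $a<1$.

**Theorem 2.** Fix $\epsilon>0$, $a>0$ and $A\ge40$.

1. If $a<1$, then Algorithms 1 and 2, run with privacy parameter $\min(\epsilon,1)$, satisfy $\sup_{F\in\mathcal F(a,A)}\Delta\to0$.
2. If $a\ge1$, then every sequence of $\epsilon$ edge differentially private algorithms that output graphs $\tilde G$ satisfies
$$\liminf_n\ \sup_{F\in\mathcal F(a,A)}\mathrm{TV}([G],[\tilde G])>0 .$$

The first part gives sufficiency, while the second rules out even the weaker goal of matching the law of the graph. The second part follows from a local statement.

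**Theorem 3.** Let $F_0$ be the standard exponential law or the point mass at $1$. There are absolute constants $c,t>0$ and two sequences of laws $F_n,F_n'$ with the following properties. Each has the form $(1-n^{-9/10})F_0+n^{-9/10}E$, where $E$ is a mixture of exponential laws with means in $[1,1200]$. For every $\epsilon>0$ and every $\epsilon$ edge differentially private algorithm that outputs a graph $\tilde G$,
$$\max_{F\in\{F_n,F_n'\}}\mathrm{TV}([G],[\tilde G])\ge ce^{-t\epsilon}-o(1).$$

The proofs are in Appendices B and C. The intuition is as follows. In an exponential tail, the expected count changes by a constant factor from one degree to the next. A few edges at the largest vertex then carry a constant amount of information, and privacy must hide them. In a heavy tail, each degree is either very common or so large that a few edges hardly change the likelihood.

## 7 Conclusion and Future Work

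For sparse beta models with heavy tailed, gap free degree distributions, a private release of the degree partition can be asymptotically sufficient. Near exponential tails this is impossible for any fixed privacy level.

Several questions remain. Algorithm 2 specifies a distribution, and we have no polynomial time method for computing its parameters and sampling from it. We have not optimized the constants or the exponents, and Theorem 1 is not informative for small networks. Corollary 1 controls the level of tests but says nothing about their power. It would also be useful to extend the results to hubs above the structural cutoff, and to bipartite and directed graphs.

## Appendix A: Proof of Theorem 1

In this appendix $C$, $c$ and the constants in $O(\cdot)$ are absolute. Put
$$\eta=\tau^2(\log H)^6\big(\sqrt{L/H}+H^{-1/4}\big).$$
We must show that $\Delta\le C\eta$. We may assume that $\eta$ is below a small absolute constant, so that $H$ and $n$ are large and $L\le H$.

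We regard step 1 of Algorithm 1 as a relabeling of $G$. The label $i$ receives the weight $w_{\pi(i)}$, where $\pi$ is a uniform permutation. In statements about a single vertex, $w_i$ and $\mu_i$ denote that vertex's own weight and expected degree.

Let $\mathcal A_t=\pi(g_t)$ for $t\ge0$, let $\mathcal A=(\mathcal A_t)$, and let $\omega=(Y,\mathcal A)$. Summing over the permutations consistent with $\mathcal A$ gives
$$P(G\mid\omega)\propto q(Y\mid d)\prod_{t\ge0}f_t(d),\qquad f_t(d)=\sum_{\sigma:g_t\to\mathcal A_t}\ \prod_{i\in g_t}w_{\sigma(i)}^{d_i}, \tag{1}$$
where $\sigma$ ranges over bijections. The idea of the proof is to show that the permanents $f_t$ agree on $\mathcal N$ with the exponential factor in Algorithm 2, up to a constant and a small error.

**Lemma 1.**

(a) Each of the following bounds fails with probability at most $2n^{-4}$:
$$|d_i-\mu_i|\le3\sqrt{L\mu_i}+3L,\qquad\Big|\sum_i(d_i-\mu_i)\Big|\le4\Big(L\sum_i\mu_i\Big)^{1/2}+6L.$$

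(b) $(k+1)P(d_i=k+1)=\theta\,w_iW\,P(d_i=k)$ for some $\theta\in[1-(k+1)/W,\,1]$.

(c) $w_i(W-1)/(1+w_i)\le\mu_i\le w_iW$.

(d) Let $X=\sum_i\phi_i(d_i)$ with $0\le\phi_i\le1$ and $EX\le x$. Then $P(|X-EX|\ge\gamma x)\le2e^{-\gamma^2x/6}$ for $0<\gamma\le1$.

*Proof.* Part (a) is Bernstein's inequality, and (c) is immediate.

For (b), $P(d_i=k)$ is proportional to $w_i^ke_k$, where $e_k$ is the $k$th elementary symmetric polynomial of the other weights. Moreover $(W-k-1)e_k\le(k+1)e_{k+1}\le We_k$.

For (d), each edge affects two degrees. Finner's inequality [8] therefore gives $E\prod_iX_i\le\prod_i(EX_i^2)^{1/2}$ for nonnegative functions $X_i$ of $d_i$. Hence the Chernoff bound for $X$ is at most the square root of the bound for independent summands. ∎

Call an integer $K$ *admissible* if $T(K)\ge K^{10}/2$ and $T(K+1)\le2(K+1)^{10}$.

**Lemma 2.** The value $K$ in Algorithm 1 is admissible with probability $1-O(H^{-3})$. Every admissible $K$ satisfies
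$$H/2\le K\le2H,\qquad T(K+1)\le3K^{10},\qquad W\ge K^5,\qquad n_k\ge K^7\ \ (0\le k\le K).$$

*Proof.* If $T(k)<k^{10}/2$, then $k>H$, and Lemma 1(d) with the Laplace tail gives $P(\hat T_k\ge k^{10})\le Ce^{-ck^{10}/\tau}$. If $T(k)>2k^{10}$, then $k\le H$ and $T(k)\ge H^{10}$, so $P(\hat T_k<k^{10})\le Ce^{-cH^{10}/\tau}$. Outside all these events the chosen $K$ is admissible.

The range of $K$ follows because $T$ is nonincreasing. Next, $W^2\ge\sum_i\mu_i\ge KT(K)$. Finally, for $k\le K$ the gap free condition gives $n_k\ge K^{10}/(2H^2)\ge K^7$. ∎

From now on $K$ is admissible, so $\tau^2\Lambda^6(s+K^{-1/4})\le C\eta$ is small. We will use the following consequences:
$$\lambda\le\ell_t/8,\qquad \lambda+1\le1/(2s),\qquad\lambda\le\sqrt K/2,\qquad w_iW=\mu_i(1+O(K^{-4}))\ \text{ if }\mu_i\le2K. \tag{2}$$
Also, if the first bound in Lemma 1(a) holds and $|d_i-K|\le sK$, then $\mu_i=K(1+O(s))$.

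Put $m(x)=\sum_kxw_k/(1+xw_k)$ and $\zeta=\sqrt{L/W}\le K^{-2}$.

**Lemma 3.** If the true relabeled weights are compatible with $Y$, then $\hat W=W(1+O(\zeta))$, and $\hat m(x)=m(x)(1+O(\zeta))$ for all $0<x\le1$.

*Proof.* Put $\bar w=(w+\hat w)/2$, $\bar W=\sum_k\bar w_k$, $p_k=\bar w_k/\bar W$ and $\delta_k=(\hat w_k-w_k)/\bar w_k$. The difference $r_j$ between the expected degrees under $\hat w$ and $w$ is exactly
$$r_j=\sum_{k\ne j}B_{jk}(\delta_j+\delta_k),\qquad B_{jk}=\frac{\bar w_j\bar w_k}{(1+w_jw_k)(1+\hat w_j\hat w_k)}.$$
The ratio $B_{jk}/(\bar w_j\bar w_k)$ lies in $[\frac14,1]$ and is at least $1-2\min(\bar w_j,\bar w_k)$. Let $D_j=\sum_{k\neq j}B_{jk}$. Then $D_j\ge\bar w_j\bar W/5$ and $D_j=\bar w_j\bar W(1-O(\bar w_j))$.

Let $h_j=r_j/D_j$, and let $Q$ be the stochastic matrix with $Q_{jk}=B_{jk}/D_j$ and zero diagonal. Then $(I+Q)\delta=h$.

Both weight vectors are compatible, so $|r_j|\le C(\sqrt{L\bar w_j\bar W}+\tau L)$ and $|\sum_jr_j|\le C(\sqrt L\,\bar W+\tau L)$. The first bound gives $\bar w_j|h_j|\le C\zeta$. Since $\sum_jr_j=\bar W^2\sum_jp_jh_j(1-O(\bar w_j))$, the second gives $|\sum_jp_jh_j|\le C\zeta$. Therefore
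$$|(Qh)_j|\le5\Big|\sum_{k\ne j}p_kh_k(1-O(\bar w_k))\Big|\le C\zeta .$$

Put $v=\delta-h$, so that $(I+Q)v=-Qh$. Any two rows of $Q$ overlap in mass at least $1/5$, because $Q_{jk}\ge p_k/4$ for $k\ne j$. Writing $\operatorname{osc}v=\max v-\min v$, we get $\operatorname{osc}v\le C\zeta+\frac45\operatorname{osc}v$. Also $2|v_j|\le C\zeta+\operatorname{osc}v$. Hence $\|v\|_\infty\le C\zeta$.

It follows that $|\sum_kp_k\delta_k|\le C\zeta$ and $\bar w_k|\delta_k|\le C\zeta$. The lemma now follows from $m(x)\ge xW/2$ and
$$\hat W-W=\bar W\sum_kp_k\delta_k,\qquad \hat m(x)-m(x)=x\bar W\sum_kp_k\delta_k(1-O(\bar w_k)).\qquad∎$$

The next lemma locates the weights of the vertices outside the pool. It is essential that the error in part (d) involves $\Lambda$ and not $\log n$.

**Lemma 4.** For each fixed admissible $K$, all of the following hold with probability $1-O(K^{-4})$.

(a) The bounds of Lemma 1(a) hold, and the true weights are compatible.

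(b) $|y_i-d_i|\le\lambda$ whenever $\max(y_i,d_i)>K$.

(c) At most $K^{15}$ vertices have $y_i>K$.

(d) $|\log(\mu_i/y_i)|\le C\Lambda/\rho(y_i)$ whenever $y_i>K$.

*Proof.* Part (a) follows from a union bound, since a noise term exceeds $4\tau L$ in absolute value with probability $n^{-4}$.

For (b) and (c) we first show that
$$n_{K-j}\le CK^{10}e^{j/(2\tau)}\qquad(0\le j\le K). \tag{3}$$
If $j\ge2\tau L$, this follows from $n_{K-j}\le n$. Otherwise $j\le sK$, and the vertices with $\mu_i<K(1-Cs)$ contribute at most $2n^{-3}$. For every other vertex and every $l\le K+1$, Lemma 1(b) gives
$$P(d_i=l-1)\le e^{C's}P(d_i=l)\le e^{1/(2\tau)}P(d_i=l).$$
Iterating and using $n_{K+1}\le3K^{10}$ proves (3).

Thus (b) fails with probability at most
$$T(K+1)e^{-\lambda/\tau}+\sum_jn_{K-j}e^{-\max(j,\lambda)/\tau}\le C\lambda K^{10}e^{-\lambda/(2\tau)}\le K^{-4}.$$
Similarly, the expected number of vertices with $y_i>K$ is at most $C\tau K^{10}\le K^{11}$. Markov's inequality gives (c).

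For (d), assume (a) and (b). Then $|\log(d_i/y_i)|\le1/\sqrt{y_i}$ when $y_i>K$. We treat two kinds of vertices.

A vertex with $\mu_i\ge K+3\sqrt K$ has $P(d_i>K)\ge1/2$ by Chebyshev's inequality, so there are at most $6K^{10}$ such vertices. By Bernstein's inequality, they all satisfy $|d_i-\mu_i|\le C\sqrt{\Lambda\mu_i}$ with probability $1-O(K^{-4})$. This gives (d) for them.

Now let $\mu_i<K+3\sqrt K$ and $y_i>K$. The upper bound $\log(\mu_i/y_i)\le C/\rho(y_i)$ is immediate. If $y_i-K\le1/s$, then $\mu_i=K(1+O(s))$ and $\rho(y_i)\le2/s$, which gives the lower bound.

For the remaining case, put $j_k=\min(k-K-1,\lfloor\sqrt k\rfloor)$ for $k\ge K+2$. If $w_iW\le ke^{-20\Lambda/j_k}$, then $j_k$ applications of Lemma 1(b) give
$$P(d_i=k)\le e^2K^{-20}P(d_i=k-j_k).$$
The map $k\mapsto k-j_k$ takes values at least $K+1$, and takes each value at most $K$ times. Summing over $i$ and $k$ gives a total of at most $e^2K^{-19}T(K+1)\le K^{-4}$. Outside this event, every vertex with $d_i=k\ge K+2$ has $w_iW>ke^{-20\Lambda/j_k}$. When $y_i-K>1/s$, (2) gives $d_i\ge K+2$ and $j_{d_i}\ge c\rho(y_i)$. The last relation in (2) completes the proof. ∎

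We next show that the permanent of a narrow group is almost a smooth function of a few power sums. We use Barvinok's theorem [2, Theorem 1.3]: a complex square matrix whose entries all lie within $0.5$ of $1$ has nonzero permanent.

**Lemma 5.** Let $v\in\mathbb R^N$ satisfy $\|v\|_\infty\le1/(100J)$. Put
$$\Psi(u)=\frac1{N!}\sum_\sigma\exp\Big(\sum_ju_jv_{\sigma(j)}\Big),\qquad S(u)=\Big(\sum_ju_j^r\Big)_{1\le r\le J}.$$
There is a real function $\Phi$ such that, for all $u\in[-\frac14,\frac14]^N$ and all $h\in\mathbb R^J$ with $\|h\|_\infty\le\frac12$, writing $S=S(u)$,
$$|\log\Psi(u)-\Phi(S)|\le N8^{-J},\qquad\|\nabla\Phi(S)\|_1\le1,\qquad|\Phi(S+h)-\Phi(S)-\langle\nabla\Phi(S),h\rangle|\le\|h\|_\infty^2 .$$

*Proof.* For complex $u$ with $\|u\|_\infty\le16J$ we have $|u_jv_i|\le1/6$, so $\Psi(u)\ne0$ by Barvinok's theorem. The branch of $\log\Psi$ that vanishes at $0$ is holomorphic and symmetric there, and its real part is at most $N/6$. The Borel–Carathéodory inequality, applied on lines through $0$, gives $|\log\Psi(u)|\le N/3$ for $\|u\|_\infty\le8J$.

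Put $J'=\min(J,N)$ and $p=\lfloor N/J'\rfloor\ge N/(2J)$. Let $\mathcal D$ be the set of $S\in\mathbb C^J$ with $|S_r|\le p(4J)^r$ for all $r$. For $S\in\mathcal D$, take the $J'$ complex numbers whose first $J'$ power sums are $S_r/p$. By Newton's identities and induction, their $k$th elementary symmetric polynomial has modulus at most $(4J)^k$. So all of them have modulus below $8J$.

Repeat each number $p$ times and pad with zeros to obtain $\tilde u(S)\in\mathbb C^N$. Define $\Phi(S)=\log\Psi(\tilde u(S))$. A symmetric holomorphic function of the roots of a polynomial is holomorphic in its coefficients. Hence $\Phi$ is holomorphic on $\mathcal D$. It is bounded by $N/3$, and it is real at real points.

Fix $u\in[-\frac14,\frac14]^N$. For complex $|x|\le8$ we have $|S_r(xu)|\le N2^r\le p(4J)^r$, so $S(xu)\in\mathcal D$. Compare the functions
$$x\mapsto\log\Psi(xu)\qquad\text{and}\qquad x\mapsto\Phi(S(xu))=\log\Psi\big(x\,\tilde u(S(u))\big).$$
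If $N\le J$ they coincide, since $\tilde u(S(u))$ is a permutation of $u$. Otherwise their Taylor coefficients agree through order $J$, because a symmetric polynomial of degree at most $J$ is determined by the first $J$ power sums. The Schwarz lemma then bounds their difference at $x=1$ by $N8^{-J}$.

Finally, $\mathcal D$ contains the polydisc of radius $N$ around $S(u)$. By Cauchy's estimate, the term of degree $k$ in the expansion of $\Phi(S(u)+h)$ is at most $(N/3)(\|h\|_\infty/N)^k$. This gives the other two bounds. ∎

**Lemma 6** (The groups). On the event of Lemma 4 there are a number $\kappa_1(\omega)$ and vectors $\alpha_t(d)\in\mathbb R^J$ such that $\tau^2\sum_t\|\alpha_t(d)\|_2^2\le C\eta^2$ and, for all $d\in\mathcal N$,
$$\sum_{t\ge1}\Big(\log f_t(d)-b_t\sum_{i\in g_t}d_i\Big)=\kappa_1(\omega)-\sum_{t\ge1}\langle\alpha_t(d),\xi_t\rangle+O(\eta).$$
Here the sums run over nonempty groups and $\xi_t=(z_{t,r}-\ell_tS_{t,r}(d)/2)_{r\le J}$. The vectors $\alpha_t(d)$ depend only on $d$, $\mathcal A$ and the first stage.

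*Proof.* Let $g_t$ be nonempty. Lemma 4(d) gives $c_t\le2W$. Since $m(w_i)=\mu_i(1+O(1/W))$, it also gives $|\log m(w_i)-\log c_t|\le C\Lambda/\rho(c_t)$ for all $i\in\mathcal A_t$.

The derivatives of $\log m$ and $\log\hat m$ with respect to $\log x$ lie in $[\frac12,1]$ for $x\le1$. Let $\beta_t^\circ$ be the log weight of the first member of $\mathcal A_t$. Using Lemma 3, we obtain
$$c_t\le2W,\qquad|\beta_i-\beta_t^\circ|\le\frac{C\Lambda}{\rho(c_t)}\ \ (i\in\mathcal A_t),\qquad|\beta_t^\circ-b_t|\le\frac{C\Lambda}{\rho(c_t)}+C\zeta. \tag{4}$$
These conditions involve only $\mathcal A$ and the first stage. When they fail for some group, we set every $\alpha_t=0$.

The numbers $v_i=\ell_t(\beta_i-\beta_t^\circ)$ have modulus at most $C\Lambda^{-2}\le1/(100J)$. For $d\in\mathcal N$, (2) shows that there is no clipping, so $d_i=c_t+\ell_tu_i$. Consequently
$$\log f_t(d)-b_t\sum_{i\in g_t}d_i=\text{const}(\omega)+(\beta_t^\circ-b_t)\ell_tS_{t,1}(d)+\log\Psi(u).$$
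Take $\Phi$ from Lemma 5, and define
$$\Phi_t(S)=\Phi(S)+(\beta_t^\circ-b_t)\ell_tS_1,\qquad\alpha_t(d)=\frac2{\ell_t}\nabla\Phi_t(S_t(d)).$$
Then $\|\alpha_t(d)\|_1\le C(1/\ell_t+\zeta)$.

The vector $2z_t/\ell_t=S_t(d)+2\xi_t/\ell_t$ is a function of $Y$, and $\|2\xi_t/\ell_t\|_\infty\le2\lambda/\ell_t\le\frac14$. Lemma 5 gives
$$\Phi_t(S_t(d))=\Phi_t(2z_t/\ell_t)-\langle\alpha_t(d),\xi_t\rangle+O(\lambda^2/\ell_t^2).$$

It remains to sum the errors. By Lemma 4(c), replacing $\log\Psi$ by $\Phi$ costs at most $K^{15}8^{-J}\le1/K$ in total. The function $\rho$ changes by at most a factor of two on each interval $(c_t,c_{t+1}]$, so
$$\sum_t\ell_t^{-2}\le C\Lambda^9\int_K^\infty\frac{dy}{\rho(y)^3}\le C\Lambda^9(K^{-1/2}+s^2).$$
Hence $\lambda^2\sum_t\ell_t^{-2}\le C\eta^2$. Likewise, the number of $t$ with $c_t\le2W$ is at most $C\Lambda^3\sqrt W$. The terms $\tau^2\zeta^2$ therefore sum to at most $C\tau^2\Lambda^3L/\sqrt W\le C\eta^2$. ∎

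Let $\mathcal N_0$ be the set of integer vectors $x$ on the pool with entries in $[0,K+\lambda]$ and $|M_k(x)-z_k|\le\lambda$ for all $0\le k<K+\lambda$. It contains the restriction to the pool of every element of $\mathcal N$.

**Lemma 7** (The pool). For each fixed admissible $K$ there is an event of probability $1-O(K^{-4})$ with the following property. If this event and the event of Lemma 4 hold, and the true degree sequence $d$ lies in $\mathcal N$, then $\log f_0(x)-\sum_ka_kM_k(x)$ varies by at most $C\eta$ over $x\in\mathcal N_0$.

*Proof.* Put $\gamma=K^{-3/2}$.

*Step 1: concentration.* Call a vertex light if $w_iW\le2K$. Let $N_k$ be the number of vertices of degree $k$, and let $X_k$ be the total weight of the light vertices of degree $k$. A vertex that is not light has $P(d_i\le K)\le2n^{-4}$. So Lemma 1(b) gives, for $k<K$,
$$W\,EX_k=(k+1)n_{k+1}(1+O(K^{-4}))\ge K^7/2. \tag{5}$$
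Let $\mathcal B$ be the event that $|X_k-EX_k|>\gamma EX_k$ for some $k<K$. Lemma 1(d), applied to $WX_k/(2K)$, gives $P(\mathcal B)\le2Ke^{-K^3/24}$.

The event in the lemma is that
$$P(\mathcal B\mid G,y,\mathcal A)\le e^{-K^3/30}\qquad\text{and}\qquad|N_k-n_k|\le\gamma n_k\ \text{ for all }k\le K.$$
It has the stated probability by Markov's inequality and Lemma 1(d).

*Step 2: increments as conditional means.* For a vector $x$ on the pool, let $\nu_x$ be the law on bijections $\sigma:g_0\to\mathcal A_0$ proportional to $\prod_iw_{\sigma(i)}^{x_i}$. Let $N_k(x)$ be the number of entries of $x$ equal to $k$, and put $X_k(\sigma,x)=\sum_{i:x_i=k}w_{\sigma(i)}$. Raising an entry $x_j=k$ by one multiplies $f_0$ by
$$r_k(x)=E_{\nu_x}w_{\sigma(j)}=\frac{E_{\nu_x}X_k(\sigma,x)}{N_k(x)}.$$

Given $(G,y,\mathcal A)$, the restriction of $\pi$ to the pool has law $\nu_d$. By Lemma 4(a,b), every weight in $\mathcal A_0$ is at most $(K/W)(1+Cs)$, and so is light. Also, every vertex of degree at most $K-\lambda$ is in the pool. Hence, with $\nu_d$ probability at least $1-e^{-K^3/30}$,
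$$|X_k(\sigma,d)-EX_k|\le\gamma EX_k\qquad\text{for all }k\le K-\lambda. \tag{6}$$

*Step 3: degrees up to $k^\circ$.* Take $x\in\mathcal N_0$. Since $f_0$ is symmetric, we may order $x$ in the same way as $d$. Then the sets $\{i:x_i>k\}$ and $\{i:d_i>k\}$ in the pool are nested, and their sizes differ by at most $2\lambda$. It follows that
$$\|x-d\|_1\le4\lambda K,\qquad|N_k(x)-N_k(d)|\le4\lambda,\qquad|X_k(\sigma,x)-X_k(\sigma,d)|\le8\lambda K/W.$$
The log weights lie in an interval of length $2L$, so $\nu_x\le e^{8\lambda KL}\nu_d\le e^{8K^2}\nu_d$. Thus (6) fails under $\nu_x$ with probability at most $e^{-K^3/40}$.

We always have $X_k(\sigma,x)\le nEX_k\le e^KEX_k$, so this exceptional set is negligible in the expectation. For $k\le k^\circ$ we conclude that
$$r_k(x)=\frac{EX_k}{n_k}(1+O(\gamma))=\frac{(k+1)n_{k+1}}{Wn_k}(1+O(\gamma))=e^{a_k}(1+O(\gamma)). \tag{7}$$
The second equality is (5). The third uses Lemma 3 and $|\hat N_l-N_l|\le2\lambda$ for $l\le K-\lambda$.

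*Step 4: degrees above $k^\circ$.* If $x_j\ge x_i$, then $E_{\nu_x}w_{\sigma(j)}\ge E_{\nu_x}w_{\sigma(i)}$. To see this, pair each $\sigma$ with the bijection that swaps its values at $i$ and $j$. Some entry of $x$ equals $k^\circ$, so for each $k>k^\circ$ that occurs in $x$,
$$r_{k^\circ}(x)\le r_k(x)\le(K/W)(1+Cs).$$
The vertices with $w_iW\ne K(1+O(s))$ contribute at most $2n^{-3}$ to $n_{k^\circ}$. Hence $EX_{k^\circ}/n_{k^\circ}\ge(K/W)(1-Cs)$. Together with (7), this gives $\log r_k(x)=a_k+O(s)$ for $k>k^\circ$.

*Step 5: summation.* Sort two elements of $\mathcal N_0$ in the same order, and move from one to the other by unit steps, one coordinate at a time. Each count $M_k$ moves monotonically along the path. So the path stays in $\mathcal N_0$ and makes at most $2\lambda$ steps between the values $k$ and $k+1$. There are $2\lambda$ values of $k$ with $k^\circ<k<K+\lambda$. The total variation of the function along the path is at most $C(K\lambda\gamma+\lambda^2s)\le C\eta$. ∎

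### A.1 Proof of Theorem 1

There are at most $2H$ admissible values of $K$. With probability $1-O(H^{-3})$, the chosen $K$ is admissible and the events of Lemmas 4 and 7 hold for all admissible values. In that case the second stage uses at most $K^{16}$ noise terms, each of which exceeds $\lambda$ in absolute value with probability at most $K^{-32}$. By Lemma 4(b), we then also have $d\in\mathcal N$, apart from probability $O(H^{-3})$.

Call $\omega$ good if $K$ is admissible, (4) holds, and the conclusions of Lemmas 6 and 7 hold. This is a property of $\omega$ alone, and it fails with probability $O(H^{-3})$.

For good $\omega$, compare (1) with the definition of $R$. The factor $q(Y\mid d)$ is common to both. So $R(\cdot\mid Y)$ is obtained by multiplying $P(\cdot\mid\omega)$ by a function
$$V=1\{d\in\mathcal N\}\,e^{\Xi+O(\eta)},\qquad\Xi=\sum_t\langle\alpha_t(d),\xi_t\rangle,$$
and normalizing. For any $V\ge0$ with positive mean, $E|V/EV-1|\le2E|V-1|$. Therefore
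$$\mathrm{TV}\big(P(\cdot\mid\omega),R(\cdot\mid Y)\big)\le E\big[\,|V-1|\ \big|\ \omega\big].$$
This also holds when $V$ vanishes, since the right side is then $1$.

Averaging over $\omega$, and then forgetting $\mathcal A$ and the labels, gives
$$\Delta\le CH^{-3}+C\eta+C\,E|e^\Xi-1|,$$
where we set $\Xi=0$ if $K$ is not admissible.

At the true $d$, the vectors $\xi_t$ are the second stage noise. Given $G$, $\mathcal A$ and the first stage, $\Xi$ is therefore a linear form in independent Laplace variables, with fixed coefficients satisfying $\tau^2\sum_t\|\alpha_t\|_2^2\le C\eta^2$. A Laplace variable of scale $\tau$ has moment generating function $(1-\tau^2x^2)^{-1}$. Hence $Ee^{\Xi}\ge1$ and $Ee^{2\Xi}\le e^{C\eta^2}$, so $E(e^\Xi-1)^2\le C\eta^2$. We conclude that $\Delta\le C\eta$. ∎

## Appendix B: Proof of Theorem 2

*Part 1.* Here constants may depend on $a$ and $A$. We show that, with probability tending to one uniformly over $\mathcal F(a,A)$, the weights are gap free and $H\ge cL^{1/a}$. The result then follows from Theorem 1 and the convexity of total variation.

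The tail bounds make the class uniformly integrable. So, with probability tending to one, $\kappa=W/\sqrt n$ lies in $[c,C]$ and at least $cn$ of the $U_i$ lie in $[1,C]$.

Let $t_j=\#\{i:U_i>j\}$ and $v_j=t_j-t_{j+1}$. By Chernoff bounds, with probability tending to one, all of these counts with $j\le n$ are within a factor of two of their means, up to an additive $CL$. The last condition in the definition of the class then gives
$$t_j\le Cj(v_j+L)\qquad(A\le j\le n).$$

For $4\le k\le n^{1/10}$, a vertex with $U_i>Ck$ has $\mu_i\ge2k$, and so has $P(d_i\ge k)\ge1/2$. If $k\le cL^{1/a}$ with $c$ small, the lower tail bound provides at least $\sqrt n$ such vertices. Hence $H\ge cL^{1/a}$.

Now let $T(k)\ge k^{10}/2$. Then $T(k)\ge H^{10}/2$ and $k\le2H\le2n^{1/10}$. By Le Cam's Poisson approximation, the law of $d_i$ is within $3w_i^2W$ of the Poisson law with mean $w_iW$. If $w_iW\le C(k+1)$, this error is $O(n^{-3/10})$.

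For $k$ below any fixed constant, the vertices with $U_i\in[1,C]$ therefore give $n_k\ge cn\ge T(k)/H^2$.

For larger $k$, put $j=\lfloor k/\kappa\rfloor\ge A$. A vertex counted by $v_j$ has $|w_iW-k|\le\kappa$, and hence $P(d_i=k)\ge c/\sqrt k$. So $v_j\le C\sqrt k\,n_k$. A vertex with $U_i\le j$ has $w_iW\le k$, and Lemma 1(b) gives $P(d_i\ge k)\le(k+1)P(d_i=k)$. Thus
$$T(k)\le(k+1)n_k+t_j\le Ck^{3/2}n_k+CkL.$$
For large $n$ the last term is at most $T(k)/2$, and so $n_k\ge T(k)/H^2$.

*Part 2.* Take $F_0$ to be exponential in Theorem 3. Both laws then satisfy
$$e^{-x}\le\bar F(x)\le e^{-x}+n^{-9/10}e^{-x/1200},\qquad\bar F(x+1)\le e^{-1/1200}\bar F(x).$$
For large $n$ they belong to $\mathcal F(a,A)$ for every $a\ge1$ and $A\ge40$. ∎

## Appendix C: Proof of Theorem 3

The notation in this appendix is local. Put $m=n^{1/10}$, $q=e^{-1/400}$ and $\tilde q=q^{1/3}$. Let $k_*$ be the largest integer with $mq^{k_*}\ge3$. Then $mq^{k_*}<4$ and $k_*=40L+O(1)$. Put $\rho=(q/\tilde q)^{k_*}$, which is $O(m^{-2/3})$.

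Let $E_q$ be the exponential law with mean $q/(1-q)$. A Poisson variable whose mean has law $E_q$ equals $k$ with probability $(1-q)q^k$. Define
$$F_n=\Big(1-\frac mn\Big)F_0+\frac mnE_q,\qquad F_n'=\Big(1-\frac mn\Big)F_0+\frac mn\big((1-\rho)E_q+\rho E_{\tilde q}\big).$$
Let $G$ and $G'$ be the corresponding graphs. Call a vertex special if its weight is not drawn from the component $F_0$.

Let $P$ be the law of a sequence $N=(N_k)_{k\ge0}$ of independent Poisson variables with means $\nu_k=m(1-q)q^k$. Let $P'$ be the corresponding law with means $\nu_k(1+\phi_k)$, where
$$\phi_k=\frac{1-\tilde q}{1-q}\Big(\frac{\tilde q}q\Big)^{k-k_*}-\rho .$$
These are the means that arise from $F_n'$. Both sequences of means sum to $m$.

Given $N$, build a graph as follows. Choose $\sum_kN_k$ special vertices at random, and assign the number $k$ to $N_k$ of them at random. (If $\sum_kN_k\ge n$, return the empty graph.) Give the other vertices weights from $F_0$, and draw their edges from the beta model. Each special vertex with number $k$ then makes $k$ independent choices among the other vertices, with probabilities proportional to weight, and is joined to those it chooses.

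**Lemma 8.** Under $P$ and $P'$, this graph is within $o(1)$ in total variation of $G$ and $G'$ respectively. Moreover, $\mathrm{TV}([G],[G'])\ge\mathrm{TV}(P,P')-o(1)$.

*Proof.* Replacing the binomial number of special vertices by a Poisson number costs at most $m/n$. With probability $1-o(1)$, there are at most $2m$ special vertices, none has a truncated weight, and all $U_i$ are at most $CL$. With the same probability, the other weights sum to $W_0=\sqrt n(1+O(n^{-2/5}))$.

We now make three changes.

* Deleting the edges between special vertices costs $O(m^2L^2/n)$.
* Replacing the indicator of each edge from a special vertex $j$ to another vertex $i$ by a Poisson variable with mean $w_iw_j$ costs $O(mL^4/n)$.
* Replacing the mean $w_jW_0$ of the total at each $j$ by $U_j$ costs $O(mLn^{-2/5})$.

Averaging over the $U_j$ gives the construction above. This proves the first claim.

With probability $1-o(1)$, no special vertex repeats a choice. With the same probability, every other vertex has expected degree at most $2.2L$ and degree at most $15L<k_*/2$. So the counts $N_k$ with $k>k_*/2$ can be read from the unlabeled graph.

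For every $k_1\le k_*$,
$$\sum_{k\le k_1}\nu_k\phi_k^2\le C\big(q^{(k_*-k_1)/3}+m\rho^2\big). \tag{8}$$
For $k_1=k_*/2$ the right side tends to zero. The left side bounds the Kullback–Leibler divergence between the two laws of $(N_k)_{k\le k_*/2}$. These counts are independent of the rest, so discarding them changes $\mathrm{TV}(P,P')$ by $o(1)$. ∎

**Lemma 9.** There are absolute constants $c>0$ and $t\in\mathbb N$ such that, for large $n$, there is a set $\mathcal S$ with $P(\mathcal S)\ge c$ and the following property. Every $N\in\mathcal S$ has $N_{k_*}=1$ and $N_k=0$ for $k>k_*$. If $N^+$ is obtained by moving that point from $k_*$ to $k_*+t$, then
$$P'(N)\le P(N)/2,\qquad P'(N^+)\ge2P(N^+)=2q^tP(N).$$

*Proof.* The likelihood ratio of $P'$ to $P$ is $\prod_k(1+\phi_k)^{N_k}$. Let $Z$ be the part of this product with $k<k_*$. Under $P$,
$$EZ=\exp\Big(\sum_{k<k_*}\nu_k\phi_k\Big)=\exp\big(-mq^{k_*}(1-\rho)\big)\le e^{-3}+o(1).$$
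So $P(Z>1/4)\le1/4$ for large $n$.

Also $\log Z\ge\sum_{k<k_*}N_k(\phi_k-\phi_k^2)$. The sum $\sum_{k<k_*}N_k\phi_k$ has mean at least $-4$, and by (8) it has bounded variance. The sum $\sum_{k<k_*}N_k\phi_k^2$ has bounded mean. Hence $P(Z<c_1)\le1/4$ for some absolute $c_1>0$.

Let $\mathcal S$ be the event that $c_1\le Z\le1/4$, $N_{k_*}=1$, and $N_k=0$ for all $k>k_*$. By independence,
$$P(\mathcal S)\ge\tfrac12\nu_{k_*}e^{-mq^{k_*}}\ge c.$$
On $\mathcal S$ the likelihood ratio is $Z(1+\phi_{k_*})\le1/2$. At $N^+$ it is at least $c_1(1+\phi_{k_*+t})$, which exceeds $2$ for a large enough constant $t$. Finally, $P(N^+)/P(N)=\nu_{k_*+t}/\nu_{k_*}=q^t$. ∎

### C.1 Proof of Theorem 3

Let $Q_N$ be the law of the algorithm's output on the graph built from $N$. For $N\in\mathcal S$, the graphs built from $N$ and $N^+$ can be coupled to differ in at most $t$ edges, by letting one special vertex make $t$ further choices. Privacy then implies that $Q_N$ and $Q_{N^+}$ have common mass at least $e^{-t\epsilon}$.

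Consider the signed measure $\sum_N(P'(N)-P(N))Q_N$. By Lemma 9, for each $N\in\mathcal S$ the terms of $N$ and $N^+$ have opposite signs, and both coefficients have modulus at least $\min(\frac12,q^t)P(N)$. These pairs are disjoint. Cancelling their common mass shows that the two output laws are at total variation distance at most
$$\mathrm{TV}(P,P')-\min(\tfrac12,q^t)\,e^{-t\epsilon}P(\mathcal S).$$

Let $\tilde G$ and $\tilde G'$ be the outputs on $G$ and $G'$. By Lemma 8,
$$\mathrm{TV}([\tilde G],[\tilde G'])\le\mathrm{TV}([G],[G'])-ce^{-t\epsilon}+o(1).$$
The triangle inequality now gives
$$\mathrm{TV}([G],[\tilde G])+\mathrm{TV}([G'],[\tilde G'])\ge ce^{-t\epsilon}-o(1).$$
The larger of the two terms is at least half of the right side, which proves the theorem. ∎
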